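# Estimation of Rényi Entropy and Mutual Information by Euclidean Functionals: The Exact Rates That the Axioms Allow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pál, Póczos and Szepesvári obtained convergence rates for graph-based estimators of Rényi entropy and mutual information by verifying the axioms of a very strong Euclidean functional of power $p$. They asked what can be gained for smoother densities. We determine the best rate for entropy that these axioms imply, for every dimension $d\ge2$, every $0<p<d$ and every Hölder exponent. For $p<d-2$ we construct one functional that satisfies all the axioms and whose error is almost surely of exact order $n^{-(d-p)/(d(2d-p))}$ on every non-constant Lipschitz density. This is the known upper bound, so no amount of smoothness improves it. The same functional attains the bound for mutual information whenever this term strictly dominates. For $p>d-2$ we prove new upper bounds, which also apply to tours, trees and matchings, together with matching lower bounds.

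## 1 Introduction

We study estimators of Rényi $\alpha$-entropy that sum the $p$-th powers of the edge lengths of a graph built on a sample in $\mathbb R^d$, where $p=d(1-\alpha)$. The graph may be a tour, a spanning tree, a matching or a nearest-neighbor graph. Applied to the ranks of the sample, the same sums estimate Rényi mutual information (Póczos et al., 2010; Pál et al., 2010).

One theory covers all these graphs. It requires only that the sum satisfy a short list of axioms (Redmond and Yukich, 1996; Yukich, 1998). Pál et al. (2010) verified the axioms for generalized nearest-neighbor graphs and applied a theorem of Koo and Lee (2007). For Lipschitz densities this gave an error of order at most

$$
n^{-\frac{d-p}{d(2d-p)}}\quad\text{if }0<p<d-1,\qquad\qquad n^{-\frac{d-p}{d(d+1)}}\quad\text{if }d-1\le p<d. \tag{1}
$$

Their simulations converged much faster, which they attributed to the regularity of the simulated densities. They left the case of higher smoothness open. The first exponent in (1) does look like an artifact, since it comes from approximating the density by a step function. We determine how much of it is one.

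Our first contribution is an example. For $p<d-2$ we construct a functional that satisfies all the axioms and converges at exactly the rate (1) on *every* non-constant Lipschitz density, linear ones included. In this range an improvement of (1) must use more about the graph, because assuming more smoothness achieves nothing. The example also attains the rate of Pál et al. for mutual information, in a range that includes the dimensions and the order $\alpha$ of their convergence experiment.

The second contribution is an upper bound. For $p>d-2$ the axioms imply more than was known. For instance, for tours, trees and matchings in the plane with $p=1$, the rate $n^{-1/6}$ in (1) improves to $n^{-1/4}$ if the density is $C^2$, or is Lipschitz and bounded away from zero.

The third contribution is a matching lower bound for all $p$ and all Hölder exponents. The lower bounds concern the class of functionals that satisfy the axioms. They do not say that the ordinary nearest-neighbor estimator is this slow.

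Section 2 states the axioms and the problem. Section 3 constructs the example. Sections 4 and 5 give the results for entropy and mutual information. Sections 6 and 7 discuss related work and open problems. The proofs are in the appendix.

## 2 The Formal Setting

Throughout, $d\ge2$, $0<p<d$, $\alpha=1-p/d$ and $Q_0=[0,1]^d$. We write $B(x,r)$ for an open ball, and $\lesssim$ and $\asymp$ for inequality and equality up to constant factors. Put

$$
\theta=\min\Big\{\alpha,\frac1d\Big\},\qquad \sigma=\min\Big\{\frac12,\frac1{d\alpha}\Big\},\qquad\text{so that}\qquad \alpha\sigma\le\theta\le\frac1d\le\sigma\le\frac12 .
$$

We consider pairs of non-negative measurable functionals $L(V)$ and $L^*(V,Q)$, where $Q$ is an axis-parallel cube and $V\subset Q$ is finite. Let $\mathcal U_n$ be an i.i.d. uniform sample of size $n\ge1$ from $Q_0$. The axioms, numbered as in Pál et al. (2010), are the following.

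- **(A1)** $L(\emptyset)=L^*(\emptyset,Q)=0$.
- **(A2), (A3)** $L(y+tV)=t^pL(V)$ and $L^*(y+tV,y+tQ)=t^pL^*(V,Q)$ for $y\in\mathbb R^d$ and $t>0$.
- **(A4)** $L^*(V,Q)\le L(V)$.
- **(A5)** For $V\subset Q_0$ and the partition of $Q_0$ into $m^d$ equal subcubes $Q_i$,
$$L(V)\le\sum_iL(V\cap Q_i)+Km^{d-p},\qquad L^*(V,Q_0)\ge\sum_iL^*(V\cap Q_i,Q_i)-Km^{d-p}.$$
- **(A6)** $|L(V)-L(V')|\le K|V\triangle V'|^\alpha$ for $V,V'\subset Q_0$, and likewise for $L^*(\cdot,Q_0)$.
- **(A8)** $\mathbb E[L(\mathcal U_n)-L^*(\mathcal U_n,Q_0)]\le Kn^{\alpha-\theta}$. This implies (A7), which asks only for $o(n^\alpha)$.
- **(A9)** $|\mathbb EL(\mathcal U_{n+1})-\mathbb EL(\mathcal U_n)|\le Kn^{\alpha-1}$.

Such an $L$ is called a *very strong Euclidean functional*. We denote by $\mathcal E(K)$ the class of those with constant $K$. For mutual information Pál et al. use one further property, their perturbation lemma:

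- **(P)** If $\{x_1,\dots,x_n\}$ and $\{y_1,\dots,y_n\}$ are $n$-point subsets of $Q_0$ with $\|x_i-y_i\|\le\varepsilon$ for all $i$, then their values of $L$ differ by at most $Kn\varepsilon^{\min\{p,1\}}$.

Let $\mathcal V_n$ be an i.i.d. sample from a density $f$ on $Q_0$. We use two known facts. First, (A1)–(A7) imply that $L(\mathcal V_n)/n^\alpha\to\gamma\int f^\alpha$ almost surely, for a constant $\gamma=\gamma(L)$ (Redmond and Yukich, 1996). Second, (A6) implies that with probability at least $1-\delta$,

$$
|L(\mathcal V_n)-\mathbb EL(\mathcal V_n)|\lesssim\big(n\log(2/\delta)\big)^{\alpha/2} \tag{2}
$$

(Rhee, 1993; Pál et al., 2010, Appendix D). When $\gamma>0$, the entropy $H_\alpha(f)=\frac1{1-\alpha}\log\int f^\alpha$ is estimated by

$$
\widehat H_\alpha(\mathcal V_n)=\frac1{1-\alpha}\log\frac{L(\mathcal V_n)}{\gamma n^\alpha}.
$$

In view of (2), the quantity to be determined is

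$$
\operatorname{Bias}_n(L,f)=\frac{\mathbb EL(\mathcal V_n)}{n^\alpha}-\gamma(L)\int f^\alpha .
$$

For $\beta>0$ let $k=\lceil\beta\rceil-1$. The class $\Sigma(\beta,M)$ consists of the densities on $Q_0$ whose derivatives of orders $0,\dots,k$ are bounded by $M$, and whose derivatives of order $k$ are $(\beta-k)$-Hölder with constant $M$.

## 3 Reweighted Nearest-Neighbor Graphs

We start from the nearest-neighbor graph. The edge leaving a point receives a small discount when the sample around that point shows a density gradient.

A *design* is a set $\mathcal N$ of positive integers, together with thresholds $T_N$ for $N\in\mathcal N$, such that

$$
T_N\ge N^{1-\sigma}\qquad\text{and}\qquad\sum_{N\in\mathcal N}\pi_N\le1,\quad\text{where }\pi_N=\sqrt N/T_N. \tag{3}
$$

Let $\varphi(v)=v\exp(-1/(1-\|v\|^2))$ for $\|v\|<1$, and $\varphi(v)=0$ otherwise. The *drift* of a point set $W$ in the ball $B(z,\rho)$ is

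$$
D(W;z,\rho)=\Big\|\sum_{y\in W}\varphi\big((y-z)/\rho\big)\Big\| .
$$

Let $\Omega$ be a closed cube or $\mathbb R^d$, let $x\in\Omega$, and let $W\subset\Omega\setminus\{x\}$ be locally finite. For $0<r<s$ define

$$
\begin{aligned}
J_1&=|W\cap B(x,r)|,\\
J_2&=\inf\big\{D(W;z,\rho):\ B(z,\rho)\subset B(x,r)\cap\Omega,\ \rho\ge r/(8\sqrt d)\big\},\\
J_3&=\min_{\|u\|=1}\big|\{y\in W\cap B(x,s):\ u\cdot(y-x)\ge r\}\big| .
\end{aligned}
$$

Here $\inf\emptyset=\infty$, and we replace $J_3$ by $\infty$ if $B(x,s)\not\subset\Omega$. For $N\in\mathcal N$ put

$$
\psi^\Omega(x,W;N,r,s)=\Big(\min\Big\{1,\ 3-\frac sr,\ \frac{N-J_1}{T_N},\ \frac{J_2}{T_N}-1,\ \frac{J_3}{T_N}\Big\}\Big)_+ .
$$

For $\Omega=\mathbb R^d$, this test is positive only if $B(x,r)$ holds fewer than $N$ points, every large ball inside it shows a drift, and it is surrounded by points. The last condition will give subadditivity. Requiring a drift in *every* large ball prevents points outside a cube from faking a gradient, and this will give (A8).

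Let $\chi(v)=\min\{v^d,(2-v)_+\}$ and $\eta_N=\frac p{2d}N^{-\theta}$. The discount and the cost of an edge of length $R$ leaving $x$ are

$$
w^\Omega(R;x,W)=\sup_{N\in\mathcal N,\ 0<r<s}\eta_N\,\chi\Big(\frac{N^{1/d}R}r\Big)\,\psi^\Omega(x,W;N,r,s),\qquad F^\Omega=R^p(1-w^\Omega).
$$

If $\mathcal N=\emptyset$ we set $w^\Omega=0$. We omit the superscript when $\Omega=\mathbb R^d$.

For $x\in V$, let $R_x$ be the distance to its nearest neighbor, with $R_x=0$ if $V=\{x\}$. Let $\delta_x$ be its distance to $\partial Q$. Define

$$
\Lambda(V)=\sum_{x\in V}F(R_x;x,V\setminus\{x\}),\qquad \Lambda^*(V,Q)=\sum_{x\in V}F^Q(\min\{R_x,\delta_x\};x,V\setminus\{x\}).
$$

Finally we average over subsamples, which will give (A9). Let $V^q$ retain each point of $V$ independently with probability $q$. Our functional is the deterministic quantity

$$
L(V)=\int_0^1\mathbb E\Lambda(V^q)\,dq,\qquad L^*(V,Q)=\int_0^1\mathbb E\Lambda^*(V^q,Q)\,dq. \tag{4}
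$$

**Proposition 1 (Axioms).** *There are $K_0,\gamma_0>0$, depending only on $d$ and $p$, such that for every design the functional (4) belongs to $\mathcal E(K_0)$ and has $\gamma(L)\ge\gamma_0$. If $\alpha\ge1/2$, it also satisfies (P) with constant $K_0$.*

## 4 Exact Rates for Rényi Entropy

Our first theorem says that a single functional attains (1).

**Theorem 2 (A Slow Functional).** *Let $0<p<d-2$. There is a design such that the functional (4) has the following property. For every non-constant Lipschitz density $f$ on $Q_0$ there are $c,C>0$ such that, almost surely, for all large $n$,*

$$
c\,n^{-\frac{d-p}{d(2d-p)}}\ \le\ H_\alpha(f)-\widehat H_\alpha(\mathcal V_n)\ \le\ C\,n^{-\frac{d-p}{d(2d-p)}}.
$$

The second theorem covers all powers and all degrees of smoothness. Put

$$
b=\min\{\beta,1\},\qquad\kappa=\frac{\theta b}{b+d\sigma}.
$$

Note that $\kappa\le\theta/2$.

**Theorem 3 (Exact Rate).** *Let $\beta>0$, $K\ge K_0$ and $M\ge M_0(d,\beta)$. For all large $n$,*

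$$
\sup_{L\in\mathcal E(K)}\ \sup_{f\in\Sigma(\beta,M)}|\operatorname{Bias}_n(L,f)|\ \asymp\ n^{-\kappa}+n^{-\frac{\alpha\beta}{\beta+d}}.
$$

*If $f$ is also required to be at least a fixed constant in $(0,1/2]$, the supremum is of order $n^{-\kappa}$. The upper bounds hold for all $K$ and $M$ and do not need (A9).*

For $\beta\ge1$ the exponents are as follows.

| Range of $p$ | Exponent in (1) | Exact exponent for $\beta=1$ | Exact exponent for $\beta\ge2$, or for $f$ bounded below |
|---|---|---|---|
| $p\le d-2$ | $\frac{d-p}{d(2d-p)}$ | $\frac{d-p}{d(2d-p)}$ | $\frac{d-p}{d(2d-p)}$ |
| $d-2<p<d-1$ | $\frac{d-p}{d(2d-p)}$ | $\min\big\{\frac2{d(d+2)},\frac{d-p}{d(d+1)}\big\}$ | $\frac2{d(d+2)}$ |
| $d-1\le p<d$ | $\frac{d-p}{d(d+1)}$ | $\frac{d-p}{d(d+1)}$ | $\frac{2(d-p)}{d(d+2)}$ |

Thus the axioms give a better Lipschitz rate than (1) precisely when $d-2<p<d-1$. Smoothness beyond two derivatives never helps.

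The rates carry over to the estimator. Since $\kappa\le\alpha/2$, inequality (2) turns the upper bounds into bounds on $|\widehat H_\alpha-H_\alpha|$ at any fixed confidence level. For the functionals in our lower bounds, $L(\mathcal V_n)/(\gamma n^\alpha)$ is uniformly bounded, so $\mathbb E|\widehat H_\alpha-H_\alpha|\gtrsim|\operatorname{Bias}_n|$.

The exponent $\kappa$ has an informal explanation. A region holding $N$ points has diameter $r\approx(N/n)^{1/d}$, and (A8) permits a relative discount of $N^{-\theta}$ at that scale. The variation of $f$ displaces about $Nr^b$ of these points. A functional can respond with the full discount only if this number exceeds both the sampling noise $\sqrt N$ and the number $N^{1-\theta/\alpha}$ required by (A6). The larger of the two is $N^{1-\sigma}$, and they cross at $p=d-2$. Solving $Nr^b=N^{1-\sigma}$ gives $N^{-\theta}=n^{-\kappa}$.

## 5 Copulas and Mutual Information

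If a distribution has continuous marginals and copula density $f$, its Rényi mutual information is $I_\alpha=-H_\alpha(f)$. The estimator $\widehat I_\alpha$ is $-\widehat H_\alpha$ evaluated at the coordinatewise ranks divided by $n$. For $d\ge3$, $\alpha>1/2$ and Lipschitz $f$, Pál et al. (2010, Theorem 3) deduce from (A1)–(A9) and (P) the rate

$$
\max\Big\{n^{-\frac{d-p}{d(2d-p)}},\ n^{-\frac{\min\{p,1\}}2+\frac pd}\Big\}.
$$

The next theorem shows that the first term is attained.

**Theorem 4 (A Slow Estimator of Mutual Information).** *Suppose that $0<p<d-2$ and*

$$\frac{d-p}{d(2d-p)}<\frac{\min\{p,1\}}2-\frac pd .$$

*Then the functional of Theorem 2 satisfies (A1)–(A9) and (P). For every distribution with continuous marginals and a non-constant Lipschitz copula density, almost surely, for all large $n$,*

$$
\widehat I_\alpha-I_\alpha\asymp n^{-\frac{d-p}{d(2d-p)}} .
$$

The conditions on $p$ hold for $\alpha=0.7$ with $d=3$ and with $d=20$, the parameters of the convergence experiment of Pál et al.

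## 6 Further Related Work

The axiomatic theory grew out of the theorem of Beardwood et al. (1959) on the traveling salesman problem. Rates for non-uniform densities were first obtained by Hero et al. (2003). The closest earlier result is Theorem 4 of Koo and Lee (2007), which treats $0<\beta\le1$ and dispenses with (A9). Their Theorem 2 verifies (A1)–(A8) for tours, spanning trees and matchings, except for a logarithmic factor in (A8) when $p=d-1\ne1$. Outside that case our upper bounds apply to all three.

Our upper bound keeps the partition argument of these papers. The new step is to show that (A8), which is assumed only for uniform samples, persists under changes of density that are too small to detect reliably.

The lower bounds we know in this theory measure boundary effects of particular functionals on uniform samples, as in Rhee (1994). We know of no earlier result on the sharpness of (1) over the axiomatic class. Arlotto and Steele (2016) show a different limit of the theory, by relaxing the independence of the sample.

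Faster rates are known for specific nearest-neighbor estimators of Shannon entropy, through direct analysis of the neighbor distances (Jiao et al., 2018; Berrett et al., 2019). Regions of small density produce the exponent $\beta/(\beta+d)$ in that problem (Han et al., 2020), and our term $n^{-\alpha\beta/(\beta+d)}$ has the same origin. The local coupling with a homogeneous process in the proof of Theorem 2 is a standard device; see Penrose and Yukich (2003).

## 7 Conclusions and Open Problems

We have found the exact rate of entropy estimation that the axioms of a very strong Euclidean functional guarantee. Three questions remain.

For $p\ge d-2$, the functional in our lower bound depends on $n$, although its constant $K_0$ does not. We do not know whether one functional attains $n^{-\kappa}$ for all $n$ in that range.

Theorem 4 covers the case where the first term of the mutual information bound strictly dominates. What is the exact rate implied by (A1)–(A9) and (P) in the other cases?

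Finally, which further axiom, shared by the classical graphs, would yield their true rates? By Theorems 2 and 4, neither (P) nor rotation invariance, which (4) has, improves (1).

## References

- A. Arlotto and J. M. Steele. Beardwood–Halton–Hammersley theorem for stationary ergodic sequences: a counterexample. *Ann. Appl. Probab.* 26, 2016.
- J. Beardwood, J. H. Halton and J. M. Hammersley. The shortest path through many points. *Proc. Cambridge Philos. Soc.* 55, 1959.
- T. B. Berrett, R. J. Samworth and M. Yuan. Efficient multivariate entropy estimation via $k$-nearest neighbour distances. *Ann. Statist.* 47, 2019.
- F. Colombini, E. Jannelli and S. Spagnolo. Well-posedness in the Gevrey classes of the Cauchy problem for a non-strictly hyperbolic equation with coefficients depending on time. *Ann. Scuola Norm. Sup. Pisa* 10, 1983.
- M. Ghisi and M. Gobbino. Higher order Glaeser inequalities and optimal regularity of roots of real functions. *Ann. Scuola Norm. Sup. Pisa* 12, 2013.
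- Y. Han, J. Jiao, T. Weissman and Y. Wu. Optimal rates of entropy estimation over Lipschitz balls. *Ann. Statist.* 48, 2020.
- A. O. Hero, J. A. Costa and B. Ma. Convergence rates of minimal graphs with random vertices. Manuscript, 2003.
- J. Jiao, W. Gao and Y. Han. The nearest neighbor information estimator is adaptively near minimax rate-optimal. *NeurIPS*, 2018.
- Y. Koo and S. Lee. Rates of convergence of means of Euclidean functionals. *J. Theoret. Probab.* 20, 2007. arXiv:math/0609382.
- D. Pál, B. Póczos and Cs. Szepesvári. Estimation of Rényi entropy and mutual information based on generalized nearest-neighbor graphs. *NIPS*, 2010. arXiv:1003.1954.
- M. D. Penrose and J. E. Yukich. Weak laws of large numbers in geometric probability. *Ann. Appl. Probab.* 13, 2003.
- B. Póczos, S. Kirshner and Cs. Szepesvári. REGO: Rank-based estimation of Rényi information using Euclidean graph optimization. *AISTATS*, 2010.
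- C. Redmond and J. E. Yukich. Asymptotics for Euclidean functionals with power-weighted edges. *Stochastic Process. Appl.* 61, 1996.
- W. T. Rhee. A matching problem and subadditive Euclidean functionals. *Ann. Appl. Probab.* 3, 1993.
- W. T. Rhee. Boundary effects in the traveling salesperson problem. *Oper. Res. Lett.* 16, 1994.
- J. E. Yukich. *Probability Theory of Classical Euclidean Optimization Problems.* Springer, 1998.

---

## A The Upper Bound

In the appendices, $\mathcal P_\lambda$ is a Poisson process with intensity $\lambda$, on $Q_0$ unless stated otherwise, and $\mathbb E_\lambda$ is its expectation. We write $\mathcal M\mu$ for the Hardy–Littlewood maximal function of a finite measure $\mu$. The weak type $(1,1)$ bound gives Kolmogorov's inequality: for a bounded set $S$ and $0<a<1$,

$$
\int_S(\mathcal M\mu)^a\le C(S,a)\,\mu(\mathbb R^d)^a. \tag{5}
$$

In this section $(L,L^*)$ satisfies (A1)–(A8). Constants may depend on $d,p,K,\beta,M$, and on the lower bound for $f$ when there is one.

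Two Poisson processes can be coupled so that the size of their symmetric difference is Poisson with mean $\|\lambda-\mu\|_1$. Hence (A6) gives

$$
|\mathbb E_\lambda L-\mathbb E_\mu L|\lesssim\min\{\|\lambda-\mu\|_1,\ \|\lambda-\mu\|_1^\alpha\}, \tag{6}
$$

and the same holds for $L^*$.

Let $Q$ be a dyadic cube of side $h$ with children $Q_1,\dots,Q_{2^d}$. Write $L_Q=L(\mathcal P\cap Q)$ and $L_Q^*=L^*(\mathcal P\cap Q,Q)$, and put

$$
G_Q=L_Q-L_Q^*\ge0,\qquad\Delta_Q=\sum_iL_{Q_i}-L_Q .
$$

We drop the subscript when $Q=Q_0$. By (A2)–(A5),

$$
\max\{G_Q,|\Delta_Q|\}\le\sum_iG_{Q_i}+Ch^p. \tag{7}
$$

By (A8) and Jensen's inequality, $\mathbb E_NG\lesssim N^{\alpha-\theta}$ for constant intensities $N\ge1$.

### A.1 Nearly Uniform Intensities

**Lemma 5 (Tilted Gap).** *If $N\ge1$ and $\|u\|_\infty\le N^{-1/2}$, then $\mathbb E_{Ne^u}(G+|\Delta|)\lesssim N^{\alpha-\theta}$.*

*Proof.* For $N\le2^d$ this follows from (A1) and (A6). Let $N>2^d$, and let $a(N)$ be the supremum of $N^{\theta-\alpha}\mathbb E_{Ne^u}G$ over the permitted $u$. The likelihood ratio of $\mathcal P_{Ne^u}$ to $\mathcal P_N$ is

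$$
Z_u=\exp\Big(\sum_{y\in\mathcal P}u(y)-N\int(e^u-1)\Big).
$$

It satisfies $Z_u^2=Z_{2u}\exp\big(N\int(e^u-1)^2\big)\le e^4Z_{2u}$. Since $z\le4e^4+z^2/(4e^4)$,

$$
\mathbb E_{Ne^u}G\le4e^4\,\mathbb E_NG+\tfrac14\,\mathbb E_{Ne^{2u}}G .
$$

Because $d\ge2$, we have $\|2u\|_\infty\le(N/2^d)^{-1/2}$. So the doubled tilt is permitted in each child. By (7) and scaling,

$$
\mathbb E_{Ne^{2u}}G\le2^{d-p}a(N/2^d)(N/2^d)^{\alpha-\theta}+C=2^{d\theta}a(N/2^d)N^{\alpha-\theta}+C .
$$

As $2^{d\theta}\le2$, we get $a(N)\le C+\frac12a(N/2^d)$, so $a$ is bounded. The bound for $\Delta$ follows from (7). ∎

**Lemma 6 (Small Tilts).** *If $N\ge1$, $0<\tau\le1$ and $\|u\|_\infty\le\tau N^{-1/2}$, then $|\mathbb E_{Ne^u}\Delta-\mathbb E_N\Delta|\lesssim\tau N^{\alpha-\theta}$.*

*Proof.* Put $v=u/\tau$. The function $\Phi(z)=\mathbb E_N[Z_{zv}\Delta]$ is entire. For complex $|z|\le1$,

$$
|Z_{zv}|=Z_{(\operatorname{Re}z)v}\exp\Big(N\int\big(|e^{zv}|-\operatorname{Re}e^{zv}\big)\Big)\le e^{e/2}Z_{(\operatorname{Re}z)v}.
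$$

By Lemma 5, $|\Phi|\lesssim N^{\alpha-\theta}$ on the closed unit disc. Now apply the Schwarz lemma to $\Phi-\Phi(0)$ at $z=\tau$. ∎

**Lemma 7 (Constant Intensities).** *Let $m(N)=\mathbb E_NL$ and $N\ge2^{-d}$. Then $|m(N)-\gamma N^\alpha|\lesssim N^{\alpha-\theta}$. Moreover, for fixed $\xi\in(0,2\theta)$, if $|\log(N'/N)|\le\tau N^{-1/2}$ with $0<\tau\le1$, then*

$$|m(N')-m(N)|\lesssim\tau^\xi N^{\alpha-\theta}.$$

*Proof.* By scaling, $\mathbb E_{2^dN}\Delta=2^{d\alpha}m(N)-m(2^dN)$. Also $m(N)/N^\alpha\to\gamma$, by the Redmond–Yukich theorem and (A6). Iterating,

$$
m(N)=\gamma N^\alpha+\sum_{j\ge1}2^{-jd\alpha}\,\mathbb E_{2^{jd}N}\Delta .
$$

Lemma 5 now gives the first claim. By Lemmas 5 and 6,

$$
|m(N')-m(N)|\lesssim\tau N^{\alpha-1/2}+N^{\alpha-\theta}\sum_{j\ge1}2^{-jd\theta}\min\{1,\tau2^{jd/2}\}.
$$

Bound the minimum by $(\tau2^{jd/2})^\xi$, and use $\theta\le1/2$. ∎

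Let $[\lambda]_b$ denote the $b$-Hölder seminorm, and put $c_0=1/(4\sqrt d)$.

**Lemma 8 (One Cube).** *Let $\lambda\ge0$ on $Q_0$ and $N=\int\lambda$. If $[\lambda]_b\le c_0(1+N)^{1-\sigma}$, then $\mathbb E_\lambda L$ and $\mathbb E_\lambda L^*$ both equal $\gamma\int\lambda^\alpha+O((1+N)^{\alpha-\theta})$.*

*Proof.* For $N<2$ all terms are bounded, so let $N\ge2$. From $|t^\alpha-1|\le|t-1|$ we get

$$\Big|\int\lambda^\alpha-N^\alpha\Big|\lesssim N^{\alpha-\sigma}\le N^{\alpha-\theta}.$$

By Lemma 7 it therefore suffices to compare both expectations with $m(N)$.

If $\sigma=1/(d\alpha)$, then $\|\lambda-N\|_1^\alpha\lesssim N^{\alpha-\theta}$. The claim follows from (6) and the bound on $\mathbb E_NG$.

Now let $\sigma=1/2$. For a dyadic cube $Q$ of side $h=2^{-j}$, let $\lambda_Q$ be the average of $\lambda$ on $Q$, and let $N_Q=\int_Q\lambda$. The choice of $c_0$ ensures that $N/2\le\lambda\le3N/2$ and

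$$
\sup_Q\log\lambda-\inf_Q\log\lambda\le\tau_jN_Q^{-1/2},\qquad\tau_j=2^{-j(b+d/2)}.
$$

In particular $\mathbb E_\lambda G\lesssim N^{\alpha-\theta}$ by Lemma 5, so only $L$ remains to be treated. Put $e_Q=\mathbb E_\lambda L_Q-\mathbb E_{\lambda_Q}L_Q$. Then

$$
e_Q=\sum_ie_{Q_i}+(h/2)^p\sum_i\big[m(N_{Q_i})-m(N_Q/2^d)\big]-\big[\mathbb E_\lambda\Delta_Q-\mathbb E_{\lambda_Q}\Delta_Q\big].
$$

Let $j_*$ be the first level with $N2^{-j_*d}<2$. For $j<j_*$ we have $N_Q\ge1$, and Lemmas 6 and 7 give

$$\Big|e_Q-\sum_ie_{Q_i}\Big|\lesssim h^p\tau_j^\xi N_Q^{\alpha-\theta}.$$

At level $j_*$ we have $N_Q\asymp1$, and (6) gives $|e_Q|\lesssim h^p\tau_{j_*}$. Summing over the cubes of levels $0,\dots,j_*$,

$$
|e_{Q_0}|\lesssim N^{\alpha-\theta}\sum_{j\ge0}2^{j(d\theta-\xi(b+d/2))}.
$$

The series converges when $\xi$ is close enough to $2\theta$. ∎

### A.2 Proof of the Upper Bounds in Theorem 3

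By (A6), $|\mathbb EL(\mathcal V_n)-\mathbb E_{nf}L|\lesssim n^{\alpha/2}\le n^{\alpha-\kappa}$. So we may work with $\mathcal P_{nf}$.

For a dyadic cube $Q$ of side $h$ put $N_Q=n\int_Qf$. Call $Q$ *good* if

$$nh^{d+b}[f]_{b,Q}\le c_0(1+N_Q)^{1-\sigma},$$

where $[f]_{b,Q}$ is the seminorm on $Q$. After rescaling, this is the hypothesis of Lemma 8. Starting from $Q_0$, split every cube that is not good. All small cubes are good, so this ends in a finite partition $\mathcal Q$.

Apply (A5) at every split. A split replaces one term $h^p$ by terms of total $2^{d-p}h^p$, and $2^{d-p}>1$. Hence the accumulated error in (A5) is $O(\sum_{Q\in\mathcal Q}h_Q^p)$. By (A4) and Lemma 8,

$$
\Big|\mathbb E_{nf}L-\gamma n^\alpha\int f^\alpha\Big|\lesssim\sum_{Q\in\mathcal Q}h_Q^p(1+N_Q)^{\alpha-\theta}. \tag{8}
$$

If $Q_0$ is good we are done, because $\theta\ge\kappa$. Otherwise fix $Q\in\mathcal Q$. Let $P$ be its parent, let $h$ now denote the side of $P$, and put

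$$y=1+N_P,\qquad \nu=\frac y{nh^d}.$$

The term of $Q$ in (8) is $O(|Q|\,n^\alpha\nu^\alpha y^{-\theta})$. Since $P$ is not good,

$$
h^b[f]_{b,P}\gtrsim\nu y^{-\sigma}. \tag{9}
$$

For the same reason $nh^{d+b}\gtrsim1$, and therefore $\operatorname{avg}_Pf\le\nu\lesssim1$.

Substituting $[f]_{b,P}\lesssim1$ and $h^d=y/(n\nu)$ into (9) gives

$$
y^{-\theta}\lesssim(n\nu^{1+d/b})^{-\kappa}. \tag{10}
$$

If $f$ is bounded below, then $\nu\asymp1$ and (8) is $O(n^{\alpha-\kappa})$, as claimed.

For general $f$ we claim that there is a function $g\ge1$ with $\int_{Q_0}g^{d\kappa}\lesssim1$ such that

$$
y^{-\theta}\lesssim g(x)^{d\kappa}\,(n\nu^{1+d/\beta})^{-\kappa}\qquad\text{for all }x\in Q. \tag{11}
$$

For $\beta\le1$ this is (10) with $g=1$.

Let $\beta>1$. We use the following result of Colombini et al. (1983); see also Ghisi and Gobbino (2013). If $\phi\ge0$ belongs to the Hölder space $C^\beta[0,1]$, then $\phi^{1/\beta}$ is absolutely continuous and

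$$\int_0^1|(\phi^{1/\beta})'|\le C_\beta\|\phi\|_{C^\beta}^{1/\beta}.$$

Let $U=f^{1/\beta-1}\|\nabla f\|$ where $f>0$, and $U=0$ elsewhere. Applying the result on lines parallel to the axes gives $\int U\lesssim1$. Take $g=1+\mathcal MU$. Since $d\kappa\le1/2$, inequality (5) gives $\int_{Q_0}g^{d\kappa}\lesssim1$.

Approximate $f$ on $P$ by its Taylor polynomial. All norms on polynomials of bounded degree are equivalent, so

$$
\sup_Pf\lesssim\nu+h^\beta,\qquad\sup_P\|\nabla f\|\lesssim\operatorname{avg}_P\|\nabla f\|+h^{\beta-1}.
$$

Almost everywhere $\|\nabla f\|=f^{1-1/\beta}U$. Hence, with $z=h\nu^{-1/\beta}$ and $x\in Q$,

$$
h[f]_{1,P}\lesssim h^\beta+h(\nu+h^\beta)^{1-1/\beta}g(x)\lesssim g(x)\,\nu\,(z+z^\beta).
$$

With (9) this gives $z\gtrsim y^{-\sigma}/g(x)$ when $z\le1$. The same inequality is trivial when $z>1$. Since $z^d=y/(n\nu^{1+d/\beta})$, we obtain $y^{1+d\sigma}\gtrsim n\nu^{1+d/\beta}g(x)^{-d}$, which is (11).

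Finally, $y\ge1$, so

$$
\nu^\alpha y^{-\theta}\lesssim g(x)^{d\kappa}\,\nu^\alpha\min\{1,(n\nu^{1+d/\beta})^{-\kappa}\}\lesssim g(x)^{d\kappa}\big(n^{-\frac{\alpha\beta}{\beta+d}}+n^{-\kappa}\big).
$$

For the last step, the expression in $\nu$ increases up to $\nu=n^{-\beta/(\beta+d)}$ and is a pure power from there to $\nu\asymp1$. Integrate over $x\in Q$ and sum over $\mathcal Q$. ∎

## B Verification of the Axioms

This section proves Proposition 1. Constants depend only on $d$ and $p$ unless indicated.

For $V\subset Q_0$ the balls $B(x,R_x/2)$ are disjoint and lie in a fixed bounded set. By Hölder's inequality,

$$
\sum_{x\in S}R_x^p\lesssim|S|^\alpha\qquad\text{for every }S\subset V. \tag{12}
$$

Axioms (A1)–(A3) are clear from the construction.

### B.1 Subadditivity and Superadditivity

**Lemma 9 (Monotonicity).**

1. *$F^\Omega(R;x,W)$ is non-decreasing in $R$ and lies between $R^p/2$ and $R^p$.*
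2. *If $S$ is convex, then $\psi(x,W\cap S;\cdot)\le\psi(x,W;\cdot)$.*
3. *If $\Omega'\subset\Omega$ is a cube containing $x$, and $W\cap\operatorname{int}\Omega'\subset W'\subset W\cap\Omega'$, then $\psi^{\Omega'}(x,W';\cdot)\ge\psi^\Omega(x,W;\cdot)$.*

*Proof.* (1) Fix $(N,r,s)$ and let $v=N^{1/d}R/r$. We have $\chi\le1$ and $v\chi'(v)\le d$. So the derivative of $R^p(1-\eta_N\chi(v)\psi^\Omega)$ is at least $R^{p-1}(p-\eta_N(p+d))\ge0$. The function $F^\Omega$ is an infimum of such functions. Its bounds follow from $\eta_N\le1/2$.

(2) Suppose the left side is positive. Then $J_3>0$ for $W\cap S$. Thus for every unit vector $u$, the finite set $W\cap S\cap B(x,s)$ has a point $y$ with $u\cdot(y-x)\ge r$. Its convex hull therefore contains $B(x,r)$, and so does $S$. Hence $J_1$ and $J_2$ are the same for $W$ and $W\cap S$, while $J_3$ is at least as large for $W$.

(3) In passing to $(W',\Omega')$, the count $J_1$ cannot increase. The infimum $J_2$ runs over fewer balls, each with unchanged drift. The value $J_3$ is unchanged or becomes infinite. ∎

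Parts 1 and 3 give (A4) for $(\Lambda,\Lambda^*)$.

For subadditivity, consider a point whose subcube holds at least two points. Restricting $V$ to the subcube cannot decrease $R_x$ or increase $\psi$, so it cannot decrease the cost of the point. At most $m^d$ points are alone in their subcubes. By (12) they contribute $O(m^{d-p})$ to $\Lambda(V)$.

For superadditivity, passing to a subcube cannot increase $\min\{R_x,\delta_x\}$. By parts 1 and 3 it cannot increase the cost of $x$ in $\Lambda^*$. This proves (A5) for $(\Lambda,\Lambda^*)$.

### B.2 Smoothness

**Lemma 10 (Smoothness).** *The pair $(\Lambda,\Lambda^*)$ satisfies (A6).*

*Proof.* By passing through $V\cap V'$ we may assume $V\subset V'$. Let $k=|V'\setminus V|\ge1$, and let $\mu$ be the counting measure of $V'\setminus V$. If $|V|\le1$, the claim follows from (12). So let $|V|\ge2$, and let $R_x$ refer to $V$.

The new points contribute $O(k^\alpha)$ by (12). If $x,x'\in V$ are both strictly closer to a new point $y$ than to their nearest neighbors in $V$, then the angle $xyx'$ exceeds $60^\circ$. So only $O(k)$ points of $V$ change their nearest-neighbor distance. They also contribute $O(k^\alpha)$.

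Let $x$ be any other point of $V$, and fix $(N,r,s)$. We may assume $s<3r$, since otherwise $\psi^\Omega=0$ for both sets. Each finite $J_i$ changes by at most $\mu(B(x,3r))$. Hence $\psi^\Omega$ changes by at most

$$\min\{1,\mu(B(x,3r))/T_N\}\le\big(\mu(B(x,3r))/T_N\big)^\alpha .$$

We have $\chi(v)\le v^{d\alpha}$, and $\eta_N(N/T_N)^\alpha\le N^{\alpha\sigma-\theta}\le1$ by (3). So in either functional the cost of $x$ changes by at most

$$
R_x^d\,\sup_{r>0}\big(\mu(B(x,3r))/r^d\big)^\alpha .
$$

No new point lies in $B(x,R_x)$, so only $3r>R_x$ matters. For such $r$ and $z\in B(x,R_x/2)$ we have $B(x,3r)\subset B(z,5r)$. The change is therefore $O\big(\int_{B(x,R_x/2)}(\mathcal M\mu)^\alpha\big)$. These balls are disjoint, so (5) bounds the total by $O(k^\alpha)$. ∎

### B.3 Uniformly Distributed Points

Let $\Omega$ be $Q_0$ or $\mathbb R^d$, fix $x\in\Omega$, and let $W$ be a Poisson process of constant intensity $n\ge1$ on $\Omega$. Let $R$ be the distance from $x$ to $W$, with $R=0$ if $W=\emptyset$. Then $\Pr[R>t]\le e^{-cnt^d}$. By the Cauchy–Schwarz inequality, every random variable $X$ satisfies

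$$
\mathbb E[R^p|X|]\lesssim n^{\alpha-1}(\mathbb EX^2)^{1/2}. \tag{13}
$$

Let $\ell$ range over the integer powers of $2$, subject to $\ell\le2\sqrt d$ if $\Omega=Q_0$. Let $E_{N,\ell}$ be the event that $\psi^\Omega(x,W;N,r,s)>0$ for some $r\in[\ell,2\ell)$ and some $s$.

**Lemma 11 (False Alarms).** *For every integer $j\ge1$, with $u=n\ell^d/N$,*

$$
\Pr[E_{N,\ell}]^{1/2}\le C_j\,\pi_N^j\min\{u^{1/2},u^{-1}\}.
$$

*Proof.* The set $B(x,\ell)\cap\Omega$ contains a ball of radius $\ell/(4\sqrt d)$. For $\Omega=Q_0$, this is seen by shrinking the cube toward $x$ by the factor $\ell/(2\sqrt d)$. This one ball is admissible in $J_2$ for every $r\in[\ell,2\ell)$.

Let $Y$ be the number of points in the ball. On $E_{N,\ell}$ we have $Y<N$, and the drift in the ball exceeds $T_N$. Given $Y$, the drift is the norm of a sum of $Y$ independent, centered, bounded vectors. Hoeffding's inequality bounds the conditional probability by $C_j(Y/T_N^2)^j$. Therefore

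$$
\Pr[E_{N,\ell}]\le C_j\pi_N^{2j}\,\mathbb E\big[(Y/N)\mathbf 1\{Y<N\}\big].
$$

Since $Y$ is Poisson with mean of order $uN$, the last expectation is $O(\min\{u,u^{-2}\})$. ∎

**Lemma 12 (Boundary Gap).** *For $n\ge1$, $\mathbb E_n(\Lambda-\Lambda^*)\lesssim n^{\alpha-\theta}$.*

*Proof.* By the Mecke formula, the left side is at most

$$
n\int_{Q_0}\mathbb E\big[R^p\mathbf 1\{R>\delta_x\}+R^p(w^{Q_0}-w)\big]\,dx,
$$

where both discounts are evaluated at $R$. By (13), the first term contributes $O(n^{\alpha-1/d})$.

If $r\le\delta_x/3$, then $\psi^{Q_0}=\psi$. If $r>2\sqrt d$ and $\psi^{Q_0}>0$, then $N\ge|W|+1$. Hence

$$
w^{Q_0}-w\le(1+|W|)^{-\theta}+\sum_NN^{-\theta}\sum_{\ell>\delta_x/6}\mathbf 1_{E_{N,\ell}} .
$$

Since $\mathbb E(1+|W|)^{-2\theta}\le n^{-2\theta}$, the first summand contributes $O(n^{\alpha-\theta})$.

The set $\{\delta_x<6\ell\}$ has volume $O(\min\{1,\ell\})=O(\ell^{d\theta})$, and $N^{-\theta}\ell^{d\theta}=n^{-\theta}u^\theta$. By (13) and Lemma 11, the double sum contributes at most a constant times

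$$
n^{\alpha-\theta}\sum_N\pi_N\sum_\ell u^\theta\min\{u^{1/2},u^{-1}\}\lesssim n^{\alpha-\theta}.
$$

Here we used (3) and the fact that $u$ runs through a geometric sequence. ∎

Let $\Gamma=\mathbb EF(R;0,W)$ for a unit-intensity process $W$ on $\mathbb R^d$. Then $\Gamma\ge\frac12\mathbb ER^p>0$.

For a process of intensity $n$ on $\mathbb R^d$, the total cost of the points in $Q_0$ has mean $\Gamma n^\alpha$. By Lemma 9, this total lies between the values of $\Lambda^*$ and $\Lambda$ on the restriction to $Q_0$, unless that restriction is a single point. The exception contributes $o(1)$ to the mean. Lemma 12 thus gives $\mathbb E_n\Lambda/n^\alpha\to\Gamma$.

If $\Gamma'$ belongs to a subdesign $\mathcal N'\subset\mathcal N$, then (13) and Lemma 11 give

$$
0\le\Gamma'-\Gamma\le C_j\sum_{N\in\mathcal N\setminus\mathcal N'}\eta_N\pi_N^j. \tag{14}
$$

### B.4 Perturbation

**Lemma 13 (Perturbation).** *If $\alpha\ge1/2$, then $\Lambda$ satisfies (P).*

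*Proof.* We may assume $\varepsilon\le\sqrt d$. Primes denote the perturbed configuration. By symmetry it suffices to show that the cost of each point $x$ increases by $O(\varepsilon^{\min\{p,1\}})$. We have $|R'-R|\le2\varepsilon$, so this is clear if $R\le20\varepsilon$.

Let $R>20\varepsilon$, and take $(N,r,s)$ with $\chi\psi>0$. Then $r>N^{1/d}R/2>10\varepsilon$. Put $r'=r-2\varepsilon$ and $s'=s+2\varepsilon$. Then $J_1'\le J_1$, $J_3'\ge J_3$, and $s'/r'\le s/r+C\varepsilon/r$.

If $B(z,\rho)$ is admissible for $J_2'$, then $B(z,\rho+\varepsilon)$ is admissible for $J_2$. Only points of $W\cap B(x,r)$, or their images, contribute to the two drifts. There are fewer than $N$ of them, and each summand changes by $O(\varepsilon/r)$. So $J_2'\ge J_2-CN\varepsilon/r$, and

$$
\psi'\ge\psi-CN^\sigma\varepsilon/r\ge\psi-CN^{\sigma-1/d}\varepsilon/R .
$$

The factor $\chi$ changes by $O(\varepsilon/R)$. For $\alpha\ge1/2$ we have $\sigma\le2/d=\theta+1/d$. Multiplying by $\eta_N$ and taking the supremum gives $w'\ge w-C\varepsilon/R$. The cost therefore increases by $O(R^{p-1}\varepsilon)=O(\varepsilon^{\min\{p,1\}})$. ∎

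*Proof of Proposition 1.* Axioms (A1)–(A6) and property (P) pass from $(\Lambda,\Lambda^*)$ to $(L,L^*)$ when corresponding points are retained together.

If $q$ is uniform on $[0,1]$, the number of points retained out of $n$ is uniform on $\{0,\dots,n\}$. So for every density $f$,

$$
\mathbb EL(\mathcal V_n)=\frac1{n+1}\sum_{k=0}^n\mathbb E\Lambda(\mathcal V_k),
$$

and likewise for $L^*$. Since $0\le\mathbb E\Lambda(\mathcal V_k)\lesssim k^\alpha$, consecutive averages differ by $O((n+1)^{\alpha-1})$. This is (A9), for every density.

For (A8), put $g_k=\mathbb E(\Lambda-\Lambda^*)(\mathcal U_k)\ge0$. For $k\le n$, Markov's inequality gives $\int_0^{2n+2}e^{-t}t^k/k!\,dt\ge1/2$. Hence, by Lemma 12,

$$\sum_{k\le n}g_k\le2\int_0^{2n+2}\mathbb E_t(\Lambda-\Lambda^*)\,dt\lesssim n^{1+\alpha-\theta}.$$

Finally, $\mathbb E_{nf}L=\int_0^1\mathbb E_{qnf}\Lambda\,dq$. So $\gamma(L)=\Gamma/(1+\alpha)$, which is bounded below uniformly in the design. ∎

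The add-one bound just proved gives $|\mathbb EL(\mathcal V_k)-\mathbb EL(\mathcal V_n)|\lesssim|k^\alpha-n^\alpha|\le n^{\alpha-1}|k-n|$. Averaging over a Poisson $k$ yields, uniformly in $f$ and in the design,

$$
n^\alpha\operatorname{Bias}_n(L,f)=\int_0^1\Big(\mathbb E_{qnf}\Lambda-\Gamma\,(qn)^\alpha\!\int f^\alpha\Big)dq+O(n^{\alpha-1/2}). \tag{15}
$$

## C The Lower Bounds

### C.1 Detecting a Gradient

**Lemma 14 (Detection).** *There are $c_1,C_1>0$, depending only on $d$, with the following property. Let $W$ be a Poisson process with intensity $\lambda$, let $\lambda(x)>0$ and $N\in\mathcal N$, and define $r$ by $\lambda(x)\operatorname{Vol}B(x,r)=N/2$. Suppose that $\pi_N\le1/C_1$, and that some vector $a$ satisfies*

$$
C_1\frac{T_N}N\le\|a\|\le c_1,\qquad\sup_{\|v\|<2}\Big|\frac{\lambda(x+rv)}{\lambda(x)}-1-a\cdot v\Big|\le c_1\|a\| .
$$

*Then, with probability at least $1/5$, the distance $R$ from $x$ to $W$ satisfies $R\gtrsim\lambda(x)^{-1/d}$ and $w(R;x,W)\ge2^{-d}\eta_N$.*

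*Proof.* We choose $c_1$ small and then $C_1$ large. The hypotheses make $T_N/N$ small and $N$ large. Take $s=2r$. We show that $\psi=1$ with probability close to one.

*The count.* $J_1$ is Poisson with mean at most $0.6N$. So $N-J_1\ge T_N$ with probability $1-O(1/N)$.

*The surrounding points.* Let $\{u_i\}$ be a fixed finite $1/6$-net of the unit sphere. Each region counted in $J_3$ contains one of the balls $B(x+\frac32ru_i,r/4)$. Each of these balls has expected count of order $N$. So $J_3\ge T_N$ with probability $1-O(1/N)$.

*The drift.* We have $\int\varphi=0$ and $\int\varphi(v)(a\cdot v)\,dv=c_\varphi a$ with $c_\varphi>0$. In any admissible ball, the vector sum defining the drift therefore has mean

$$\lambda(x)\rho^d\big(c_\varphi(\rho/r)a+O(c_1\|a\|)\big).$$

Its norm is at least $cN\|a\|\ge3T_N$.

To control all balls at once, restrict the sum to $W\cap B(x,r)$ and subtract its mean. The result is a smooth function of $((z-x)/r,\rho/r)$ on the box $[-1,1]^d\times[1/(8\sqrt d),1]$. Each of its derivatives of order at most $d+1$ has second moment $O(N)$. By the Sobolev inequality on this box, its supremum has mean $O(\sqrt N)$. So $J_2\ge2T_N$ with probability $1-O(\pi_N)$.

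Finally, let $v=N^{1/d}R/r$. Then

$$
\Pr[1/2\le v\le1]\ge e^{-1/8}-e^{-1/2}-O(c_1)>1/4,
$$

and $\chi(v)\ge2^{-d}$ on this event. A union bound finishes the proof. ∎

### C.2 Proof of Theorem 2

Here $\theta=1/d$ and $\sigma=1/(d\alpha)<1/2$. With $b=1$,

$$\kappa=\frac{\alpha}{d(1+\alpha)}=\frac{d-p}{d(2d-p)} .$$

Let $\mathcal N=\{1,2,4,\dots\}$ and $T_N=tN^{1-\sigma}$, so that $\pi_N=N^{\sigma-1/2}/t$ is summable. By Lemma 11 we can fix $t=t(d,p)$ so that (3) holds and $\Pr[w>0]\le1/10$ for every homogeneous Poisson process on $\mathbb R^d$.

From now on constants may depend on $f$. Since $d\alpha>1$, we can fix $\varepsilon>0$ with $4\varepsilon<\alpha/(d+1)-\kappa$. Let $n$ be a large real number. Primes refer to the subdesign $\mathcal N\cap[1,n^\varepsilon]$. Taking $j$ large in (14) gives $\Gamma'-\Gamma=O(1/n)$.

*Step 1: the small scales have negligible bias.* Let $h=n^{-1/(d+1)}$ and

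$$S=\{x\in Q_0:\ f(x)\ge n^{2\varepsilon}h,\ \delta_x\ge3h\}.$$

The expected number of points of $\mathcal P_{nf}$ outside $S$ is $O(n^{1+2\varepsilon}h)$. By (12) and Jensen's inequality, the complement of $S$ contributes $O((n^{1+2\varepsilon}h)^\alpha)$ to both $\mathbb E_{nf}\Lambda'$ and $n^\alpha\int f^\alpha$.

For $x\in S$ put $h_x=(n^{2\varepsilon-1}/f(x))^{1/d}\le h$. Couple $\mathcal P_{nf}$ with a homogeneous process of intensity $nf(x)$ on $\mathbb R^d$ so that they differ in $B(x,3h_x)$ with probability

$$
O(nh_x^{d+1})=O(n^{2\varepsilon}h/f(x)). \tag{16}
$$

For either process, $B(x,h_x)$ holds at least $n^\varepsilon$ points, except with probability $O(e^{-cn^{2\varepsilon}})$. When it does, $R\le h_x$, and every test of the subdesign with $r\ge h_x$ vanishes. In that case $w'$ and $F'$ are determined by the points in $B(x,3h_x)$, and $F'\le h_x^p$. The exceptional events are negligible by the Cauchy–Schwarz inequality. Hence

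$$
\big|nf(x)\,\mathbb E_{nf}F'-\Gamma'\,(nf(x))^\alpha\big|\lesssim n^{1+2\varepsilon}h_x^ph\le n^{\alpha+4\varepsilon}f(x)^{\alpha-1}h\le n^{\alpha+4\varepsilon}h^\alpha .
$$

Integrate over $S$ and use the Mecke formula. By the choice of $\varepsilon$,

$$
\mathbb E_{nf}\Lambda'=\Gamma n^\alpha\int f^\alpha+o(n^{\alpha-\kappa}). \tag{17}
$$

*Step 2: a large scale detects the gradient.* We have

$$
\mathbb E_{nf}(\Lambda'-\Lambda)=\int nf(x)\,\mathbb E_{nf}[R^p(w-w')]\,dx, \tag{18}
$$

and the integrand is non-negative. Let $x$ be an interior point at which $f$ is differentiable with $\nabla f(x)\ne0$. Necessarily $f(x)>0$. Such points have positive measure, because $f$ is Lipschitz and not constant.

Let $N$ be the least power of two above $An^{1/(1+d\sigma)}$. We apply Lemma 14 with $\lambda=nf$ and $a=r\nabla f(x)/f(x)$. As $n\to\infty$, both $r$ and $\pi_N$ tend to zero. Moreover,

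$$N\|a\|/T_N\ge c(x)A^{\sigma+1/d}.$$

So for a suitable $A=A(x)$, the hypotheses hold for all large $n$.

For large $n$ we also have $x\in S$, and the coupling (16) gives $\Pr[w'>0]\le1/10+o(1)$. With probability at least $1/10-o(1)$, the conclusion of Lemma 14 holds and $w'=0$. Since $\eta_N\asymp n^{-\kappa}$, the integrand of (18) at $x$, divided by $n^{\alpha-\kappa}$, has a positive lower limit. By Fatou's lemma and (17),

$$
\mathbb E_{nf}\Lambda-\Gamma n^\alpha\int f^\alpha\le-cn^{\alpha-\kappa}\qquad\text{for all large }n.
$$

*Step 3: conclusion.* The left side above is bounded for bounded $n$. So (15) gives $\operatorname{Bias}_n(L,f)\le-cn^{-\kappa}$ for large $n$. The upper bound of Theorem 3 gives $|\operatorname{Bias}_n(L,f)|\lesssim n^{-\kappa}$.

By (2) with $\delta=n^{-2}$ and the Borel–Cantelli lemma, $L(\mathcal V_n)/n^\alpha$ is almost surely within $O((\log n/n)^{\alpha/2})=o(n^{-\kappa})$ of its mean. Taking logarithms proves the theorem. ∎

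### C.3 Proof of the Lower Bounds in Theorem 3

A superscript $\emptyset$ refers to the empty design.

*The term $n^{-\kappa}$.* Use the design with the single element

$$N=\lceil An^{b/(b+d\sigma)}\rceil,\qquad T_N=tN^{1-\sigma}.$$

Then $\pi_N\le1/t$. We will choose $t\ge C_1$ large, then $A$ large, and then let $n\to\infty$. The constants $c,C$ below do not depend on $t$ or $A$.

Put $r_0=(N/n)^{1/d}$, which tends to zero. Let $\omega=1$ if $\beta\ge1$, and $\omega=\lfloor c_2/r_0\rfloor$ if $\beta<1$, where $c_2=c_2(d)$ is small. Define

$$
f(x)=1+\tfrac12\omega^{-b}\sin(2\pi\omega x^1).
$$

Then $f\in\Sigma(\beta,M_0)$ and $f\ge1/2$.

Let $x\in[1/4,3/4]^d$ satisfy $|\cos(2\pi\omega x^1)|\ge1/2$. These points have volume at least $c$. For $q\in[1/2,1]$ we apply Lemma 14 with $\lambda=qnf$ and $a=r\nabla f(x)/f(x)$. Here $r\asymp r_0$ and $\|a\|\asymp r_0^b$. The Taylor remainder is $O(\omega r_0\|a\|)\le c_1\|a\|$. Since $N^\sigma r_0^b\ge A^{\sigma+b/d}$, the hypotheses hold once $A$ is large in terms of $t$.

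By the Mecke formula,

$$\mathbb E_{qnf}(\Lambda^\emptyset-\Lambda)\ge c\,\eta_Nn^\alpha\qquad\text{for }q\in[1/2,1].$$

This difference is non-negative for all $q$. Also $\Gamma^\emptyset-\Gamma\le C\eta_N/t$ by (14). So (15) gives

$$
\operatorname{Bias}_n(L^\emptyset,f)-\operatorname{Bias}_n(L,f)\ge(c-C/t)\,\eta_N-O(n^{-1/2}).
$$

For large $t$ the right side is at least a positive multiple of $n^{-\kappa}$. Both functionals lie in $\mathcal E(K_0)$, and one of them has a bias at least half this large in absolute value.

*The term $n^{-\alpha\beta/(\beta+d)}$.* We may assume $\alpha\beta/(\beta+d)\le\kappa$, and hence that this exponent is below $1/2$. We use the empty design.

Let $f_0$ be a smooth density on $Q_0$ supported in $\{x^1\le1/2\}$. Let $\phi$ be a smooth density supported in the unit ball. Put $h=n^{-1/(\beta+d)}$. Let $z_1,\dots,z_k$ be a grid of spacing $Ah$ in $[5/8,7/8]^d$, where $A\ge4$ and $k\asymp(Ah)^{-d}$. Define

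$$
f=\Big(1-\frac kn\Big)f_0+h^\beta\sum_{i=1}^k\phi\Big(\frac{\cdot-z_i}h\Big).
$$

Each bump has mass $1/n$. For large $n$, both $f$ and $f_0$ belong to $\Sigma(\beta,M_0)$.

Consider $\mathcal P_{qnf}$ with $q\in[1/2,1]$. With probability bounded below, a given bump holds exactly one point and that point has $R_x\ge Ah/2$.

For any $q$, adding the bump points changes the cost of a point in $\{x^1\le1/2\}$ only if it has no other point of that half within distance $1/10$. There are $O(1)$ such points. Averaging over $q$,

$$
\mathbb E_{nf}L^\emptyset\ge\mathbb E_{(n-k)f_0}L^\emptyset+ck(Ah)^p-O(1).
$$

The function $t\mapsto\mathbb E_{tf_0}L^\emptyset=t^{-1}\int_0^t\mathbb E_{uf_0}\Lambda^\emptyset\,du$ has derivative $O(t^{\alpha-1})$. In addition,

$$n^\alpha\int f^\alpha\le n^\alpha\int f_0^\alpha+Ckh^p .$$

With (15), these facts give

$$
n^\alpha\big(\operatorname{Bias}_n(L^\emptyset,f)-\operatorname{Bias}_n(L^\emptyset,f_0)\big)\ge kh^p(cA^p-C)-O(1+kn^{\alpha-1}+n^{\alpha-1/2}).
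$$

Fix $A$ large. Then $kh^p\asymp n^{\alpha-\alpha\beta/(\beta+d)}$ dominates the error terms. So the bias is at least of the required order at one of $f$ and $f_0$. ∎

## D Copulas and Mutual Information

*Proof of Theorem 4.* The hypothesis forces $p/d<1/2$, that is, $\alpha>1/2$. So the functional satisfies (P) by Proposition 1.

Let $Z_i$ be the image of the $i$-th observation under the true marginal distribution functions, and let $\widehat Z_i$ be its vector of ranks divided by $n$. By the Dvoretzky–Kiefer–Wolfowitz inequality and the Borel–Cantelli lemma, almost surely

$$\max_{i\le n}\|\widehat Z_i-Z_i\|=O\big(\sqrt{\log n/n}\big).$$

As in Pál et al. (2010, Appendix E), property (P) then gives

$$
n^{-\alpha}\big|L(\widehat Z_{1:n})-L(Z_{1:n})\big|\lesssim n^{p/d}(\log n/n)^{\min\{p,1\}/2}=o\big(n^{-\frac{d-p}{d(2d-p)}}\big).
$$

The $Z_i$ are i.i.d. from the copula density $f$. Since $I_\alpha=-H_\alpha(f)$ and $\widehat I_\alpha=-\widehat H_\alpha(\widehat Z_{1:n})$, the claim follows from Theorem 2. ∎
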